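# Adaptive Stepsizes Suffice: Polynomial Convergence of Softmax Policy Gradient and the Price of a Shared Stepsize

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax policy gradient is a basic method in reinforcement learning. Although it converges globally, with a small constant stepsize it can need a number of iterations doubly exponential in the effective horizon $H$. Known polynomial guarantees change the search direction, the parameterization or the objective. In this paper, we show that changing only the stepsize is enough. For any partition of the states into blocks, we give an explicit blockwise stepsize rule that solves every tabular discounted MDP in polynomially many iterations. This includes plain gradient ascent with one global stepsize. With one stepsize per state and $K$ actions, the rule needs $O(KH\log(H/\epsilon))$ iterations from any initialization, independently of the number of states $S$, and its parameters stay polynomially bounded. We also determine the price of a global stepsize. With three actions and $S$ at least a fixed polynomial in $H$, parameters of size $2^{\Theta(H)}\log S$ are necessary and sufficient for constant relative accuracy. The lower bound holds on a single MDP for all stepsize sequences, even those chosen with full knowledge of the MDP.

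## 1 Introduction

Policy gradient methods [13] are among the main tools of reinforcement learning. Their simplest form is gradient ascent on the logits of a softmax policy. On tabular Markov decision processes (MDPs), this method converges to the optimal value [1], at a rate of $O(1/t)$ [12]. However, the constant in this rate depends on the smallest probability that the iterates assign to an optimal action. Li, Wei, Chi and Chen [7] showed that this hides a real obstacle. With a small constant stepsize $\eta$, the method can need $S^{2^{\Omega(H)}}/\eta$ iterations, even with exact gradients and uniform initialization.

A natural remedy is to adapt the stepsize. Gradient normalization [10], stepsizes based on the advantages [8] and line search [9] have all been analyzed. Some of these converge linearly, but their rates still contain the same trajectory-dependent probability. Other remedies replace the gradient by the natural gradient [4, 1], add a regularizer [1], replace the softmax [11, 6], or solve a sequence of finite-horizon problems [5]. To our knowledge, it has remained open whether any choice of stepsizes makes the unregularized softmax gradient converge in polynomially many iterations on every MDP.

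In this paper, we answer this question affirmatively. We consider an MDP with $S$ states, at most $K\ge2$ actions per state, rewards in $[-1,1]$, discount factor $\gamma\in[0,1)$ and effective horizon $H=1/(1-\gamma)$. The problem is

$$\max_\theta F(\theta)=\sum_s\mu(s)V^{\pi_\theta}(s),\qquad \pi_\theta(a|s)\propto e^{\theta(s,a)},\tag{1}$$

where $V^\pi$ is the discounted value of policy $\pi$ and $\mu$ is the initial distribution. The proposed rule follows the gradient until some logit reaches a floor, and lowers the floor over time. It works with a global stepsize, with one stepsize per state, and with every partition in between.

The partition matters for the size of the parameters. Statewise stepsizes keep them polynomial, while every successful sequence of global stepsizes makes them exponential in the worst case. Table 1 summarizes the results.

| Stepsizes | Iterations | Largest logit |
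|---|---|---|
| global, small constant $\eta$ [7] | at least $S^{2^{\Omega(H)}}/\eta$ | |
| global, arbitrary (Theorem 3) | | at least $2^{\Omega(H)}\log S$ |
| global, proposed (Theorem 2) | $O(SH)$ | at most $2^{O(H)}\log S$ |
| statewise, proposed (Theorem 1) | $O(H)$ | $O(H^2)$ |

*Table 1: Worst-case bounds with three actions, uniform $\mu$ and zero initial logits. The target error is $H/5$, except in the first row, where it is $0.07$. The lower bounds require $S\ge\mathrm{poly}(H)$.*

**Notations.** For the iterate $\theta_t$, we write $\pi_t$, $V_t$ and $Q_t$ for its policy, value and action value, and $A_t(s,a)=Q_t(s,a)-V_t(s)$ for its advantage. Thus $|V_t|,|Q_t|\le H$ and $|A_t|\le2H$. The optimal values are $V^*$, $Q^*$ and $F^*=\sum_s\mu(s)V^*(s)$. The error is $E_t=\|V^*-V_t\|_\infty$, so that $F^*-F(\theta_t)\le E_t$. Finally, $\mu_{\min}=\min_s\mu(s)$.

## 2 Related Work

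Recall that the gradient $g_t=\nabla F(\theta_t)$ has entries [1]

$$g_t(s,a)=\nu_t(s)\,\pi_t(a|s)\,A_t(s,a),\tag{2}$$

where $\nu_t(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s)\in[\mu(s),H]$ is the discounted occupancy of $s$ under $\pi_t$, starting from $\mu$. Because of the factor $\pi_t(a|s)$, a good action recovers slowly once it has become unlikely.

The lower bound in [7] compounds this effect along a chain of states. It assumes a constant stepsize $\eta<(1-\gamma)^2/5$ and $S=\Omega(H^6)$. Liu, Li and Wei [8] later showed that the update improves the value of every state however large the stepsize is, and proved convergence for every constant stepsize. We use their improvement property throughout. Our hard instance adapts the architecture of [7].

Natural policy gradient removes the factors $\nu_t$ and $\pi_t$ from (2). With increasing or adaptive stepsizes it converges linearly [14], and it can match the $O(H\log(H/\epsilon))$ iterations of policy iteration [3]. Dynamic policy gradient [5] keeps the softmax gradient, but repeatedly resets the parameters and changes the objective. Its bound scales as $H^4/\epsilon$ up to logarithms, and also depends on $K$ and $1/\mu_{\min}$.

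## 3 Policy Gradient with Floor Stepsizes

### 3.1 Blockwise vs Coordinate-wise Stepsizes

Partition the states into blocks $\mathcal G_1,\dots,\mathcal G_B$, each with at most $m$ states. We study the update

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_{t,b}\,g_t(s,a),\qquad s\in\mathcal G_b,\quad\eta_{t,b}\ge0.\tag{3}$$

This is the blockwise stepsize scheme studied for deep networks in [15], though our stepsizes will be different. The case $B=1$ is ordinary gradient ascent with a *global* stepsize $\eta_t$. The case $B=S$ has *statewise* stepsizes.

If each coordinate had its own stepsize, the choice $\eta/(\nu_t(s)\pi_t(a|s))$ would simply reproduce natural policy gradient. In (3), the actions of a state share a stepsize, so the factor $\pi_t(a|s)$ cannot be cancelled. The following shows that this restriction has a cost.

**Proposition 1.** *For every $K\ge2$ and $\gamma$, there is a one-state MDP and an initialization with $\|\theta_0\|_\infty\le K$ such that every stepsize sequence in (3) gives $E_t\ge H\big(1-(t+3/2)/K\big)$ for all $t$.*

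Thus $\Omega(K)$ iterations can be necessary on an instance that one large natural gradient step solves to any given accuracy.

### 3.2 Proposed Algorithm

Subtracting a constant from all logits of a state changes neither the policy nor the gradient. We therefore take $\sum_a\theta_0(s,a)=0$ for all $s$. As $\sum_ag_t(s,a)=0$, every run of (3) then satisfies

$$\sum_a\theta_t(s,a)=0\quad\text{for all }s,t.\tag{4}$$

Given an increasing sequence $\{M_t\}$, each block takes the largest step that keeps its logits at or above the *floor* $-M_{t+1}$. This is computed by a ratio test, as in the simplex method [2].

> **Algorithm 1** Policy gradient with floor stepsizes.
>
> **Input:** blocks $\{\mathcal G_b\}$; centered $\theta_0$; floors $\|\theta_0\|_\infty\le M_0<M_1<\cdots$.
>
> For $t=0,1,2,\dots$, compute $g_t=\nabla F(\theta_t)$, and for each block $b$:
>
> 1. If $g_t$ vanishes on the block, set $\eta_{t,b}=0$. Otherwise, set
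> $$\eta_{t,b}=\min\left\{\frac{\theta_t(s,a)+M_{t+1}}{|g_t(s,a)|}:\ s\in\mathcal G_b,\ g_t(s,a)<0\right\}.$$
> 2. Update the block by (3).

A nonzero block gradient sums to zero, so it has a negative entry and the minimum is well defined. A coordinate attaining the minimum has $\theta_{t+1}(s,a)=-M_{t+1}$. We say that it *lands* in step $t$. By induction and (4),

$$-M_t\le\theta_t(s,a)\le(K-1)M_t.\tag{5}$$

To see why the rule works, consider an action whose advantage stays large. Its logit never decreases, while the floor keeps moving down. Any competitor that lands is then so unlikely that it almost stops moving, and it cannot land again. Since something lands in every step, the competitors are soon exhausted. Hence no advantage stays large for long.

### 3.3 Convergence Analysis

We only need the usual coverage condition.

**Assumption 1.** $\mu_{\min}>0$.

The following theorem treats statewise stepsizes.

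**Theorem 1.** *Suppose that Assumption 1 holds. Run Algorithm 1 with $B=S$ and $M_t=\big(t+K+\sqrt{\|\theta_0\|_\infty}\big)^2$. Then, for all $t$,*

$$E_t\le3H\exp\big(-\lfloor t/K\rfloor/H\big),\qquad\|\theta_t\|_\infty\le KM_t.$$

Hence $K\lceil H\ln(3H/\epsilon)\rceil$ iterations give an $\epsilon$-optimal value at every state. This count does not depend on $S$, $\mu$ or $\theta_0$, and the rule needs neither $\gamma$ nor $\epsilon$. It matches the standard bound for policy iteration up to a factor $O(K)$. By Proposition 1, the linear dependence on $K$ cannot be improved for fixed $H$ in a bound that holds for every initialization.

Some entries of $g_t$ are very small, but the method does not need accurate action values to use them.

**Corollary 1.** *In Theorem 1, replace $g_t(s,a)$ by $\pi_t(a|s)\hat A_t(s,a)$, where $\hat A_t(s,a)=\hat Q_t(s,a)-\sum_{a'}\pi_t(a'|s)\hat Q_t(s,a')$. Suppose that $\|\hat Q_t\|_\infty\le H$ and $\|\hat Q_t-Q_t\|_\infty\le\delta$ for all $t$. Then*

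$$E_t\le3H\exp\big(-\lfloor t/K\rfloor/H\big)+3KH^2\delta.$$

Next, we consider an arbitrary partition. An unlikely action now also competes with the coordinates of other states, and we lower the floor geometrically. Let

$$N=mK,\qquad\ell=\lceil\log_2K\rceil+3,\qquad W=K\ell N,\qquad C=2^{K\ell+1}HNK/\mu_{\min}.$$

**Theorem 2.** *Suppose that Assumption 1 holds. Run Algorithm 1 on any partition with $M_t=2^{t/N}M_0$, where $M_0=\max\{\|\theta_0\|_\infty,4\ln C\}$. Then, for all $t$,*

$$E_t\le3H\exp\big(-\lfloor t/W\rfloor/H\big),\qquad\|\theta_t\|_\infty\le KM_t.$$

When $B=1$, this shows that ordinary gradient ascent on (1), with an explicit scalar stepsize, finds an $\epsilon$-optimal policy in

$$O\big(SK^2\log K\cdot H\log(H/\epsilon)\big)$$

iterations. This is a count of exact gradient steps. The logits can be exponentially large and the stepsizes doubly exponentially large. We show next that both are unavoidable.

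### 3.4 Parameter Size with a Shared Stepsize

**Theorem 3.** *Let $H\ge110$, $S\ge H^{103}$ and $R=1.08^{\lfloor H/100\rfloor}\ln S$. There is an MDP with $S$ states and at most three actions per state with the following property. Take $\mu$ uniform, $\theta_0=0$, and any sequence of global stepsizes $\eta_t\ge0$. If $F^*-F(\theta_T)\le H/5$, then*

$$\max_{t\le T}\|\theta_t\|_\infty\ge0.4R\qquad\text{and}\qquad\sum_{t<T}\eta_t\ge e^{0.9R}.$$

The MDP is fixed before the stepsizes are chosen. The theorem therefore covers adaptive and randomized rules, line search, and stepsizes optimized for this particular MDP. It also removes the restriction on the stepsize in [7], at the expense of a larger polynomial requirement on $S$. We have not optimized the constants.

Combining the three theorems gives the following comparison.

**Corollary 2.** *Let $K=3$, $\mu$ be uniform, $\theta_0=0$, $H\ge110$ and $S\ge H^{103}$. Consider the target $E_T\le H/5$.*

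*(i) With a global stepsize, the smallest achievable value of $\max_{t\le T}\|\theta_t\|_\infty$ is $2^{\Theta(H)}\log S$ in the worst case over MDPs.*

*(ii) Statewise stepsizes reach the target on every MDP in $O(H)$ steps, each of $\ell_\infty$-length $O(H^2)$. On some MDP, global stepsizes with steps of $\ell_\infty$-length at most $D$ need $2^{\Omega(H)}\log(S)/D$ iterations.*

*(iii) For any partition with a block of $m\ge H^{103}$ states, some MDP forces every run of (3) that reaches the target to have a logit of magnitude $2^{\Omega(H)}\log m$.*

In particular, normalized policy gradient [10] has steps of constant length, so the constant in its linear rate must be exponential in $H$ in the worst case.

## 4 Conclusion

In this paper, we showed that stepsizes alone remove the exponential iteration complexity of softmax policy gradient. One stepsize per state gives the rate of policy iteration up to a factor $O(K)$, with polynomially bounded parameters and with tolerance to errors in the action values. A single global stepsize also gives polynomially many iterations, but only with exponentially large parameters. We have not determined the parameter size needed for small blocks of more than one state, or its dependence on $K$.

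## A Proof of Proposition 1

Take one state with actions $1,\dots,K$, rewards $r(i)=i/K$, and $\theta_0(i)=\big(\frac{K+1}2-i\big)\ln4$. Let $\bar\imath_t=\sum_ii\,\pi_t(i)$. Then $A_t(i)=(i-\bar\imath_t)/K$ and $E_t=H(1-\bar\imath_t/K)$. The claim is trivial for $t\ge K$.

For $t<K$, we show by induction that

$$\pi_t(i)\ge4\pi_t(i+1)\quad\text{whenever }t+1\le i<K.$$

This holds for $t=0$. If it holds for $t$, then

$$\bar\imath_t\le t+1+\sum_{j\ge1}j4^{-j}\le t+3/2,$$

which gives the claimed bound on $E_t$. For $t+2\le i<K$, we have $i-\bar\imath_t\ge1/2$, and so $0<A_t(i+1)\le3A_t(i)$. Hence $g_t(i)\ge g_t(i+1)$. The difference $\theta(i)-\theta(i+1)$ therefore does not decrease in step $t$, which completes the induction. ∎

## B Proofs of Theorems 1 and 2

The first lemma is the improvement property of [8]. We include its short proof.

**Lemma 1.** *Every run of (3) satisfies $V_{t+1}\ge V_t$ and $Q_{t+1}\ge Q_t$ entrywise.*

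*Proof.* Fix $s\in\mathcal G_b$ and let $Z=\sum_a\pi_t(a|s)e^{\eta_{t,b}g_t(s,a)}$. By (2), $g_t(s,a)A_t(s,a)\ge0$. Thus

$$u(s):=\sum_a\pi_{t+1}(a|s)A_t(s,a)=\frac1Z\sum_a\pi_t(a|s)A_t(s,a)e^{\eta_{t,b}g_t(s,a)}\ge\frac1Z\sum_a\pi_t(a|s)A_t(s,a)=0.$$

Let $P$ be the state transition matrix of $\pi_{t+1}$. The Bellman equation gives $V_{t+1}-V_t=(I-\gamma P)^{-1}u\ge0$. The claim for $Q$ follows. ∎

**Lemma 2.** *Let $L\ge1$ be an integer. Suppose that for every $k\ge0$ and every pair $(s,a)$, some $t\in\{kL,\dots,(k+1)L-1\}$ satisfies $A_t(s,a)\le He^{-2(k+1)}$. Then $E_t\le3H\exp(-\lfloor t/L\rfloor/H)$ for all $t$.*

*Proof.* Fix $k$ and $s$. Let $a$ be an optimal action at $s$, and let $t$ be as in the hypothesis. By Lemma 1,

$$V_{(k+1)L}(s)\ge V_t(s)\ge Q_t(s,a)-He^{-2(k+1)}\ge Q_{kL}(s,a)-He^{-2(k+1)}.$$

Moreover, $Q_{kL}(s,a)\ge V^*(s)-\gamma E_{kL}$. Hence $E_{(k+1)L}\le\gamma E_{kL}+He^{-2(k+1)}$. Using $E_0\le2H$, $\gamma\le e^{-1/H}$ and $H\ge1$,

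$$E_{kL}\le2H\gamma^k+H\sum_{j=1}^k\gamma^{k-j}e^{-2j}\le He^{-k/H}\Big(2+\sum_{j\ge1}e^{-j}\Big)\le3He^{-k/H}.$$

Finally, $E_t$ is non-increasing by Lemma 1. ∎

In both theorems, the bound on $\|\theta_t\|_\infty$ follows from (5). It remains to verify the hypothesis of Lemma 2.

### B.1 Proof of Theorem 1

We take $L=K$. Fix $k\ge0$, and let $t_0=kK$ and $x=t_0+K+\sqrt{\|\theta_0\|_\infty}$. Then $M_{t_0}=x^2$, $x\ge K$ and $x\ge2(k+1)$. Define

$$\lambda=2x+1,\qquad q=\frac1{K(x+K)},\qquad\xi=\frac{2He^{-\lambda}}q.$$

We have $M_{t+1}-M_t\ge\lambda$ for all $t\ge t_0$. Since $x^2e^{-x}\le4e^{-2}$,

$$\xi\le4Hx^2e^{-2x-1}\le16e^{-3}He^{-x}\le He^{-2(k+1)}.$$

Suppose, for a contradiction, that some pair has $A_t(s,a^*)>\xi$ for all $t\in I=\{t_0,\dots,t_0+K-1\}$. We omit $s$ from the notation. The logit of $a^*$ increases in each of these steps, so it stays at least $-M_{t_0}$. Also, some action other than $a^*$ lands in each step. As there are at most $K-1$ other actions, one action $a$ lands in two steps $i<j$ of $I$.

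Let $D_t=\theta_t(a^*)-\theta_t(a)$. Then $D_{i+1}\ge M_{i+1}-M_{t_0}\ge\lambda$. Whenever $t\in I$ and $D_t\ge\lambda$, (2) gives

$$\frac{|g_t(a)|}{g_t(a^*)}\le\frac{2He^{-\lambda}}\xi=q\le1.$$

The two actions share a stepsize, so

$$|\theta_{t+1}(a)-\theta_t(a)|\le q\big(\theta_{t+1}(a^*)-\theta_t(a^*)\big),\tag{6}$$

and in particular $D_{t+1}\ge D_t$. By induction, (6) holds for $t=i+1,\dots,j$. Summing and using (5),

$$\lambda\le M_{j+1}-M_{i+1}=\theta_{i+1}(a)-\theta_{j+1}(a)\le qKM_{j+1}\le qK(x+K)^2=x+K\le2x.$$

This contradicts $\lambda=2x+1$. Lemma 2 now applies. ∎

### B.2 Proof of Corollary 1

The new direction sums to zero at each state, so (4) and (5) still hold. Also, $|\hat A_t|\le2H$ and $|\hat A_t-A_t|\le2\delta$.

The computation in Lemma 1 gives $\sum_a\pi_{t+1}(a|s)\hat A_t(s,a)\ge0$. Hence $u\ge-2\delta$, and each step decreases any entry of $V$ or $Q$ by at most $2H\delta$.

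The argument of Section B.1 applies unchanged to $\hat A_t$. So, in the $k$th window, each pair $(s,a)$ has a time $t$ with $A_t(s,a)\le He^{-2(k+1)}+2\delta$. The first display in the proof of Lemma 2 then loses at most $2\delta+2KH\delta\le3KH\delta$, and

$$E_{(k+1)K}\le\gamma E_{kK}+He^{-2(k+1)}+3KH\delta.$$

Section B.1 uses $t_0=kK$ only through $t_0\ge kK$. The same recursion therefore holds when all windows are shifted by any $r\in\{0,\dots,K-1\}$. Take $r=t\bmod K$, start from $E_r\le2H$, and unroll as in Lemma 2. The additional terms sum to at most $3KH\delta/(1-\gamma)=3KH^2\delta$. ∎

### B.3 Proof of Theorem 2

We take $L=W$. Fix $k\ge0$, and let $t_0=kW$, $M=M_{t_0}$ and $\xi=HCMe^{-M}$. The definition of $M_0$ gives $M_0\ge8$, $M\ge\ln K$ and $C\le e^{M/4}$. Also, $M\ge2^kM_0\ge8(k+1)$ and $Me^{-M/2}\le1$. Thus

$$\xi\le He^{-M/4}\le He^{-2(k+1)}.$$

Suppose, for a contradiction, that $A_t(s,a^*)>\xi$ for all $t\in I=\{t_0,\dots,t_0+W-1\}$. The logit $\theta(s,a^*)$ increases in each of these steps. It therefore stays at least $-M$, and by (5) its total increase is at most $KM_{t_0+W}=K2^{K\ell}M$.

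Call a coordinate $(s',a)$ in the block of $s$ *frozen* at time $t\in I$ if $\pi_t(a|s')\le e^{-M}\pi_t(a^*|s)$. In that case, (2) gives

$$\frac{|g_t(s',a)|}{g_t(s,a^*)}\le\frac{2H^2e^{-M}}{\mu_{\min}\xi}=\frac1{NK2^{K\ell}M}.$$

As the block shares a stepsize, we obtain the following.

(F) *Each coordinate of the block moves by at most $1/N$ in total over all steps of $I$ at which it is frozen.*

We first find a long interval on which the logits of $s$ are bounded. Say that an action $a$ of $s$ is *buried* at the first time $t'\in[t_0,t_0+W]$ with $\theta_{t'}(s,a)\le-3M$. An action of $s$ is frozen whenever its logit is at most $-2M$. By (F) and induction, an action buried at $t'$ stays within $1/N$ of $\theta_{t'}(s,a)$ until time $t_0+W$. In particular, its logit stays at least $-M_{t'}-1$.

Let $t_r=t_0+r\ell N$ for $r=0,\dots,K$. The action $a^*$ is never buried, so at most $K-1$ actions are. Hence, for some $r<K$, no action is buried at a time in $(t_r,t_{r+1}]$. Let $M'=M_{t_r}\ge M$. For $t\in[t_r,t_{r+1}]$, all logits of $s$ are at least $-3M'$. By (4), they are at most $3(K-1)M'$. Therefore

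$$\pi_t(a^*|s)\ge\frac1Ke^{-M-3(K-1)M'}\ge e^{M-3KM'}.$$

By (4), every state has a nonnegative logit, so $\pi_t(a|s')\le e^{\theta_t(s',a)}$. Consequently, for $t_r\le t<t_{r+1}$, every coordinate of the block whose logit is at most $-3KM'$ is frozen.

Now consider the $N$ steps $t=t_{r+1}-N,\dots,t_{r+1}-1$. In each of them, $M_{t+1}\ge2^{\ell-1}M'\ge4KM'$, and a coordinate of the block other than $(s,a^*)$ lands. There are at most $N-1$ such coordinates, so one lands in two steps $i<j$. After step $i$, its logit is at most $-4KM'\le-3KM'-1$. By (F) and induction, it remains frozen through step $j$. Thus $M_{j+1}-M_{i+1}\le1/N$. However,

$$M_{j+1}-M_{i+1}\ge M_0(2^{1/N}-1)\ge\frac{8\ln2}N,$$

a contradiction. Lemma 2 now applies. ∎

## C Proof of Theorem 3

The construction takes three ingredients from [7]: a chain containing three-action states, a third action that passes a weak signal from an earlier state, and replicated states that delay the start. The analysis below uses only one-sided inequalities, which remain valid for arbitrarily large steps.

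Let $n=\lfloor H/100\rfloor$. The MDP has the following states.

- There are three absorbing states, *goal*, *sink* and *trap*, each with one action. Their rewards are $1$, $0$ and $-1$.
- There are $\lceil S/4\rceil$ *sources*. Each has two actions with reward $0$, leading to the goal and to the trap.
- There are $6n$ *chain states*, ordered $u_1,v_1,w_1,\dots,u_{2n},v_{2n},w_{2n}$. Each has an action $\mathsf{stop}$, with reward $0$, leading to the sink. Each also has an action $\mathsf{go}$, with reward $-\gamma$, leading to the preceding chain state. From $u_1$, $\mathsf{go}$ leads to a uniformly random source.
- Each $w_i$ has a third action $\mathsf{side}$, with reward $0$. It leads to $u_i$ with probability $H^{-2}$, and to the sink otherwise.
- The remaining states, at least $S/2$ of them, are *feeders*. Each has one action, with reward $0$, leading to a uniformly random chain state.

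By symmetry, all sources have the same logits at all times. We write $w_0$ for any source and regard it as the predecessor of $u_1$. For a chain state $s$ with predecessor $s^-$,

$$Q_t(s,\mathsf{stop})=0,\quad Q_t(s,\mathsf{go})=\gamma\big(V_t(s^-)-1\big),\quad Q_t(w_i,\mathsf{side})=\gamma H^{-2}V_t(u_i).\tag{7}$$

A trajectory visits each chain state at most once, and the feeders contribute at least $\gamma/(12n)$ to its occupancy. Hence

$$1/H\le\nu_t(s)\le1\ \text{ for chain states},\qquad\nu_t(w_0)\le1/S+4/S=5/S.\tag{8}$$

Let $\tau_t=\sum_{k<t}\eta_k$. Call a source or chain state $s$ *open* at time $t$ if $V_t(s)\ge1$, and let $T_s$ be the first such time. By Lemma 1, an open state stays open. Define the *gap* of a chain state by

$$\Gamma_t(s)=\theta_t(s,\mathsf{stop})-\theta_t(s,\mathsf{go})\quad\text{for }s\in\{u_i,v_i\},$$

$$\Gamma_t(w_i)=\max\Big\{\theta_t(w_i,\mathsf{side})-\theta_t(w_i,\mathsf{go}),\ -\tfrac32\theta_t(w_i,\mathsf{go})\Big\}.$$

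In all cases, $\pi_t(\mathsf{go}|s)\le e^{-\Gamma_t(s)}$. For $w_i$, this uses (4), which shows that one of the other two logits is at least $-\theta_t(w_i,\mathsf{go})/2$. For $s\in\{u_i,v_i\}$ and $p=\pi_t(\mathsf{go}|s)$, (2) gives

$$\Gamma_{t+1}(s)-\Gamma_t(s)=-2\eta_t\nu_t(s)\,p(1-p)\,Q_t(s,\mathsf{go}),\qquad V_t(s)=p\,Q_t(s,\mathsf{go}).\tag{9}$$

Since $|Q_t(w_i,\mathsf{side})|\le1/H$, an open chain state satisfies $\pi_t(\mathsf{go}|s)Q_t(s,\mathsf{go})\ge1/2$. This has two consequences. First, its predecessor is open by (7), so $T_s$ is non-decreasing along the chain. Second,

$$e^{\Gamma_t(s)}\le2H\quad\text{whenever }s\text{ is open}.\tag{10}$$

**Lemma 3.** *Let $c\in\mathbb R$. If $x_{t+1}\ge x_t+c\eta_te^{-x_t}$ for $i\le t<j$, then $e^{x_j}\ge e^{x_i}+c(\tau_j-\tau_i)$.*

*Proof.* As $e^z\ge1+z$ for all real $z$, we have $e^{x_{t+1}}\ge e^{x_t}+c\eta_t$. Sum over $t$. ∎

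**Lemma 4.** *Let $s$ be a chain state with $T_s<\infty$, and suppose that $e^{\Gamma_t(s)}\ge4H$. If $s=w_i$, suppose also that $t\ge T_{w_{i-1}}$. Then $\tau_{T_s}-\tau_t\ge e^{\Gamma_t(s)}/H^2$.*

*Proof.* By (10), $T_s>t$. We claim that for all $k\ge t$,

$$\Gamma_{k+1}(s)\ge\Gamma_k(s)-4H\eta_ke^{-\Gamma_k(s)}.$$

For $u_i$ and $v_i$, this follows from (8) and (9). For $s=w_i$, the state $w_{i-1}$ is open, so $V_k(u_i)\ge0$ and $Q_k(s,\mathsf{side})\ge0$. Omitting $s$,

$$A_k(\mathsf{side})=\pi_k(\mathsf{stop})Q_k(\mathsf{side})+\pi_k(\mathsf{go})\big(Q_k(\mathsf{side})-Q_k(\mathsf{go})\big).\tag{11}$$

This identity holds at all times, and here it gives $A_k(\mathsf{side})\ge-2H\pi_k(\mathsf{go})$. Thus the logit of $\mathsf{side}$ decreases by at most $2H\eta_k\pi_k(\mathsf{go})$. The logit of $\mathsf{go}$ increases by at most the same amount. This proves the claim.

Lemma 3 and (10) now give $2H\ge e^{\Gamma_t(s)}-4H(\tau_{T_s}-\tau_t)$. Hence $\tau_{T_s}-\tau_t\ge e^{\Gamma_t(s)}/(8H)\ge e^{\Gamma_t(s)}/H^2$. ∎

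The next lemma shows that each group of three chain states multiplies $\ln\tau$ by a constant.

**Lemma 5.** *Let $i\ge1$ and $T_{w_i}<\infty$. Let $t_1=T_{w_{i-1}}$, and suppose that $\Lambda:=\ln\tau_{t_1}\ge100\ln H$. Then*

$$\Gamma_{t_1}(v_i)\ge0.98\Lambda\qquad\text{and}\qquad\ln\tau_{T_{w_i}}\ge1.08\Lambda.$$

*Proof.* Write $u,v,w$ for $u_i,v_i,w_i$. Let $t_2=T_u$ and $t_3=T_v$, so that $t_1\le t_2\le t_3\le T_w$. We repeatedly use $110\le H\le e^{0.01\Lambda}$. For $t<t_1$, (7) and (9) give, in order,

$$Q_t(u,\mathsf{go})<0,\quad V_t(u)\le0,\quad Q_t(v,\mathsf{go})\le-\gamma,\quad V_t(v)\le0,\quad Q_t(w,\mathsf{go})\le-\gamma.\tag{12}$$

*Step 1: $v$ opens long after $u$.* For $t<t_2$, we have $Q_t(v,\mathsf{go})<0$. So $\Gamma_t(v)$ is nonnegative and non-decreasing up to time $t_2$. In (9), this gives $p(1-p)\ge e^{-\Gamma_t(v)}/4$. By (8) and (12), for $t<t_1$,

$$\Gamma_{t+1}(v)\ge\Gamma_t(v)+\eta_te^{-\Gamma_t(v)}/H^2.$$

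Lemma 3 yields $e^{\Gamma_{t_1}(v)}\ge e^\Lambda/H^2\ge e^{0.98\Lambda}$, which is the first claim. Applying Lemma 4 to $v$ at time $t_2$,

$$\tau_{t_3}-\tau_{t_2}\ge e^{0.96\Lambda}.\tag{13}$$

*Step 2: it suffices to find one large gap.* Suppose that $\Gamma_{t_1}(u)\ge1.1\Lambda$, or that $\Gamma_t(w)\ge1.1\Lambda$ for some $t\in[t_1,t_3]$. Then Lemma 4 gives $\tau_{T_w}\ge e^{1.1\Lambda}/H^2\ge e^{1.08\Lambda}$, as required. We therefore assume

$$\Gamma_{t_1}(u)<1.1\Lambda,\qquad\Gamma_t(w)<1.1\Lambda\ \text{ for all }t\in[t_1,t_3],\tag{14}$$

and derive a contradiction. From now on, an action without a state refers to $w$. Let $x_t=-\theta_t(\mathsf{go})$ and $y_t=\theta_t(\mathsf{side})$. By (4), $\theta_t(\mathsf{stop})=x_t-y_t$.

*Step 3: the logits of $w$ at time $t_1$.* Let $t<t_1$. By (9) and (12), $\Gamma_t(u)\ge0$, so $\pi_t(\mathsf{go}|u)\le1/2$. Then (8) and (9) give $\Gamma_{t+1}(u)-\Gamma_t(u)\ge\eta_t|V_t(u)|/H$. By (14),

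$$\sum_{t<t_1}\eta_t|V_t(u)|\le1.1H\Lambda.$$

At $w$, we have $0=Q_t(\mathsf{stop})\ge Q_t(\mathsf{side})\ge-1/H$ and $Q_t(\mathsf{go})\le-\gamma$. By (11), $A_t(\mathsf{side})\ge-H^{-2}|V_t(u)|$. Hence

$$y_t\ge-1.1\Lambda/H\ge-0.01\Lambda\quad\text{for all }t\le t_1.\tag{15}$$

Before $t_1$, $\mathsf{stop}$ has the largest action value and $\mathsf{go}$ the smallest. So $\theta_t(\mathsf{stop})\ge0$ and $x_t\ge0$. Together with (15), this shows that all three logits are at most $x_t+0.01\Lambda$, and that

$$\tfrac13e^{-2x_t-0.01\Lambda}\le\pi_t(\mathsf{go})\le\tfrac12.$$

Moreover, $-A_t(\mathsf{go})\ge(1-\pi_t(\mathsf{go}))(\gamma-1/H)\ge1/4$. Therefore, for $t<t_1$,

$$2x_{t+1}\ge2x_t+\frac{\eta_t}{6H}e^{-2x_t-0.01\Lambda}\ge2x_t+e^{-0.03\Lambda}\eta_te^{-2x_t}.$$

Lemma 3 gives $e^{2x_{t_1}}\ge e^{0.97\Lambda}$, and so $x_{t_1}\ge0.48\Lambda$.

*Step 4: the side action rises too far.* For $t_1\le t<t_3$, (7) gives $Q_t(\mathsf{side})\ge0=Q_t(\mathsf{stop})>Q_t(\mathsf{go})$. So $x_t$ and $y_t$ are non-decreasing on $[t_1,t_3]$. By Step 3 and (14), on this interval,

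$$0.48\Lambda\le x_t\le0.74\Lambda,\qquad y_t\ge-0.01\Lambda,\qquad x_t+y_t\le1.1\Lambda.\tag{16}$$

The difference $\theta_t(\mathsf{side})-\theta_t(\mathsf{stop})$ equals $2y_t-x_t=2(x_t+y_t)-3x_t$. By (16), it lies in $[-0.76\Lambda,0.76\Lambda]$. One of these two actions has the largest logit, so

$$\pi_t(\mathsf{side})\,\pi_t(\mathsf{stop})\ge e^{-0.76\Lambda}/9.$$

For $t_2\le t<t_3$, the state $u$ is open, and (11) gives $A_t(\mathsf{side})\ge\gamma H^{-2}\pi_t(\mathsf{stop})$. Thus

$$y_{t+1}-y_t\ge\frac{\gamma\eta_te^{-0.76\Lambda}}{9H^3}\ge\eta_te^{-0.8\Lambda}.$$

Summing and using (13), $y_{t_3}-y_{t_2}\ge e^{0.16\Lambda}$. On the other hand, (16) gives $y_{t_3}-y_{t_2}\le0.63\Lambda$. As $\Lambda\ge100\ln110>400$, this is a contradiction. ∎

### C.1 Proof of Theorem 3

We first show that $w_n$ is open at time $T$. Always moving towards the goal shows that every chain state has

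$$V^*(s)\ge\gamma^{6n+1}H-6n\ge H-12n-1\ge0.88H-1.$$

If $w_n$ is not open, then neither are the last $3n$ chain states. Each of them then has error at least $0.88H-2\ge0.85H$. These are half of the chain states, and the feeders are at least half of all states. Hence $F^*-F(\theta_T)\ge0.85\gamma H/4>H/5$, contrary to the hypothesis. So $T_{w_n}\le T$.

Next, consider the sources. Their logits have the form $(z_t,-z_t)$ with $z_0=0$, and their value is $\gamma H\tanh z_t$. An open source therefore has $z_t\ge1/H$. By (2) and (8), $|z_{t+1}-z_t|\le10H\eta_t/S$. Since $S\ge H^{103}$,

$$\tau_{T_{w_0}}\ge\frac S{10H^2}\ge\frac S{H^3}\ge\max\{H^{100},S^{0.97}\}.$$

Applying Lemma 5 repeatedly gives $\ln\tau_{T_{w_i}}\ge0.97\cdot1.08^i\ln S$ for $i=0,\dots,n$. In particular, $\tau_T\ge e^{0.9R}$.

Finally, apply the first claim of Lemma 5 with $i=n$. At time $t=T_{w_{n-1}}\le T$,

$$\|\theta_t\|_\infty\ge\tfrac12\Gamma_t(v_n)\ge0.49\cdot0.97\cdot1.08^{n-1}\ln S\ge0.4R.\qquad∎$$

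### C.2 Proof of Corollary 2

Let $k=\lceil H\ln15\rceil$, so that $3He^{-k/H}\le H/5$. Note also that $E_T\le H/5$ implies $F^*-F(\theta_T)\le H/5$.

(i) The lower bound is Theorem 3. For the upper bound, apply Theorem 2 with $m=S$ and $T=kW$. Here $K\ell=15$ and $M_0=O(\log(SH))$. The logits are thus at most $3\cdot2^{15k}M_0=2^{O(H)}\log S$ in magnitude.

(ii) Apply Theorem 1 with $T=3k$. By (5), each step has length at most $3M_T=O(H^2)$. With global stepsizes and steps of length at most $D$, we have $\|\theta_t\|_\infty\le tD$. Theorem 3 then gives $T\ge0.4R/D$.

(iii) Place the $m$-state MDP of Theorem 3 on the given block, and make all other states absorbing with one action. The gradient on the block is that of the $m$-state MDP multiplied by $m/S$, and this factor can be absorbed into the stepsizes. The target $E_T\le H/5$ bounds the average error on the block by $H/5$. Theorem 3 therefore applies with $m$ in place of $S$. ∎
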